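# Weight Decay Completes Incoherent Low-Rank Tensors from Nearly Linearly Many Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices, penalizing the squared norms of the factors (weight decay) amounts to penalizing the trace norm. For tensors of order $K\ge3$ the two penalties differ, and this has been held against weight decay. We show that under uniform sampling, weight decay needs far fewer entries.

Fix the order and any connected tensor network, with unrestricted widths. For an incoherent $d\times\cdots\times d$ tensor of bounded multilinear rank, the least-norm factorization fitting $O(d\log d)$ entries attains any fixed relative error, with high probability. Recovery is exact for all tree formats, and for the CP format when the components are nearly orthogonal, with a constant that depends on the conditioning. Trace norm minimization needs $\Omega(d^{K/2})$ entries.

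For bounded Lipschitz losses, we also determine the minimax rate of learning over the CP weight decay ball, up to logarithms. The recovery guarantees concern global minimizers, and no efficient algorithm is claimed.

## 1 Introduction

Low-rank models are commonly fitted by choosing a factorization and penalizing the sum of squares of its parameters. For matrices this practice is well understood. The least penalty over all factorizations is twice the trace norm [2], and trace norm minimization completes an incoherent low-rank matrix from nearly linearly many entries [3, 4].

This explanation fails at order $K\ge3$. Cheng et al. [1, Appendix D] showed that weight decay on a CP or Tucker factorization is not proportional to the tensor trace norm. They restored the equivalence by raising the CP factor norms to the power $K$, and suggested favoring that form. Lacroix et al. [5] made a related argument. The underlying statistical question remained: which penalty recovers a low-rank tensor from fewer entries?

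We answer it for uniform sampling, fixed order and global minimizers.

- **Weight decay needs $O(d\log d)$ entries.** In every format, this many entries give any fixed accuracy at bounded rank and coherence. They give exact recovery when a condition number is also bounded (Theorem 1). We bound that number for all tree formats and for nearly orthogonal CP decompositions (Proposition 2). The program is told neither the rank nor the coherence.
- **CP weight decay learns at the optimal rate.** Consider the smallest weight decay ball containing all sums of $r$ rank-one terms with total mean square at most one. For bounded Lipschitz losses, it is learned at rate $\tilde O(\sqrt{rd/m})$ from $m\le d^K$ samples (Theorem 3).
- **Larger exponents fail.** Any exponent $q\in(2,K]$ needs $\Omega(d^{q/2})$ entries (Proposition 4). The trace norm is the case $q=K$.

The best published exact recovery bound we know for a regularizer that is not given the rank has order $d^{3/2}$ [6, 7]. Section 5 gives a fuller comparison.

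## 2 Factorizations and Weight Decay

Let $K,d\ge3$, and view a tensor as a function on $[d]^K$. The sampled positions $\omega^1,\dots,\omega^m$ are independent and uniform. We write $\mathsf Pf$ for the average of $f$ over all positions and $\hat{\mathsf P}f$ for its average over the sample. Norms of tensors and of vectors in $\mathbb R^d$ are normalized:
$$\|f\|_q=(\mathsf P|f|^q)^{1/q},\qquad \langle f,g\rangle=\mathsf P(fg).$$

A *format* is a connected hypergraph on nodes $1,\dots,n$, where $n\ge K$. Its hyperedges, called *bonds*, contain at least two nodes each.

A *factorization* $\theta$ gives each bond an index with an arbitrary finite range. It gives each node $v$ an array $\theta_v$, indexed by the bonds containing $v$. Each node $k\le K$ holds one such array $\theta_k(i)$, called a *row*, for every $i\in[d]$. The represented tensor is
$$\mathcal W_\theta(\omega)=\sum_{\text{bond indices}}\ \prod_{k\le K}\theta_k(\omega_k)\prod_{v>K}\theta_v .\tag{1}$$
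Writing $|\cdot|$ for the Euclidean norm of an array, the cost of $\theta$ and the induced regularizer are
$$\|\theta\|^2=\sum_{k\le K}\frac1d\sum_{i=1}^d|\theta_k(i)|^2+\sum_{v>K}|\theta_v|^2,\qquad \rho(\mathcal W)=\inf\{\|\theta\|^2:\mathcal W_\theta=\mathcal W\}.\tag{2}$$
The factor $1/d$ is only a convenience. Rescaling the nodes shows that omitting it multiplies $\rho$ by a constant.

**Example 1 (CP).** *Take $n=K$ and one bond containing all nodes. Then $\mathcal W_\theta=\sum_a\mathbf u_{1,a}\otimes\cdots\otimes\mathbf u_{K,a}$ and $\|\theta\|^2=\sum_{k,a}\|\mathbf u_{k,a}\|_2^2$. This is the penalty (25) of [1].*

**Example 2 (Tree formats).** *Here every bond joins two nodes, and the resulting graph is a tree. A star gives the Tucker format and the penalty (26) of [1]. Tensor trains and hierarchical Tucker formats are also trees.*

We study the program
$$\text{minimize }\ \|\theta\|^2\quad\text{subject to }\ \mathcal W_\theta(\omega^j)=\mathcal A(\omega^j),\quad j=1,\dots,m.\tag{3}$$
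A *solution* is any limit of $\mathcal W_\theta$ along a minimizing sequence. In particular, every minimizer gives a solution.

Two elementary bounds will be useful:
$$\rho(\mathcal W+\mathcal W')\le\rho(\mathcal W)+\rho(\mathcal W'),\qquad \rho(\mathcal T)\le n\|\mathcal T\|_2^{2/n}\quad\text{for rank-one }\mathcal T.\tag{4}$$
For the first, combine two factorizations block-diagonally; connectivity removes the cross terms. For the second, give every bond a range of size one.

Below, $C$ and $c$ are positive constants that depend only on the format and may change between occurrences.

## 3 Recovery Guarantees

Let $V_k\subseteq\mathbb R^d$ be the column space of the mode-$k$ unfolding of $\mathcal A$. Call $\mathcal A$ *$\nu$-incoherent* if
$$\|\mathbf v\|_\infty^2\le\nu\|\mathbf v\|_2^2\qquad\text{for all }k\text{ and all }\mathbf v\in V_k .$$
This implies $\dim V_k\le\nu$. In the usual notation $\nu=\mu r$, for multilinear rank $r$ and coherence $\mu$.

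Let $\mathsf C=V_1\otimes\cdots\otimes V_K$, and scale $\mathcal A$ so that $\|\mathcal A\|_2=1$. The *condition number* $\Lambda(\mathcal A)\in[1,\infty]$ is the least $L\ge1$ such that
$$\rho(\mathcal A+\mathcal E)\ge\rho(\mathcal A)-L\|\mathcal E\|_2\qquad\text{for all }\mathcal E\in\mathsf C.\tag{5}$$
This one-sided Lipschitz property is known as calmness [8]. Projecting the first $K$ nodes onto the spaces $V_k$ never raises the cost. Hence $\Lambda$ depends only on the format and on the core of $\mathcal A$ in orthonormal bases, and not on $d$.

**Theorem 1.** *Fix a format, and let $\mathcal A\ne0$ be $\nu$-incoherent. Each of the following holds with probability at least $1-d^{-10}$.*

*(i) If $0<\varepsilon\le1$ and $m\ge(2\nu/\varepsilon)^Cd\log d$, every solution $\hat{\mathcal W}$ of (3) satisfies $\|\hat{\mathcal W}-\mathcal A\|_{\mathsf F}\le\varepsilon\|\mathcal A\|_{\mathsf F}$.*

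*(ii) If $m\ge(2\nu\Lambda(\mathcal A))^Cd\log d$, the only solution of (3) is $\mathcal A$.*

The order $d\log d$ in (ii) is optimal. With $\frac12d\log d$ samples, some slice is unobserved with probability tending to one, and then even a random rank-one sign tensor is undetermined.

**Proposition 2.** *The condition number obeys the following bounds.*

*(a) In a tree format, cutting a bond splits the modes and defines an unfolding. Let $\kappa$ be $\|\mathcal A\|_{\mathsf F}$ divided by the least nonzero singular value among these unfoldings. Then every $\nu$-incoherent $\mathcal A\neq0$ has $\Lambda(\mathcal A)\le(2\nu\kappa)^C$.*

*(b) In the CP format, let $\mathcal A=\sum_{b=1}^r\sigma_b\,\mathbf x_{1,b}\otimes\cdots\otimes\mathbf x_{K,b}$, with unit vectors $\mathbf x_{k,b}$ and $1\le\sigma_b\le\kappa$. There is $C_1=C_1(K)$ such that, if the Gram matrix in each mode is within $(2r\kappa)^{-C_1}$ of the identity in operator norm, then $\Lambda(\mathcal A)\le(2r\kappa)^C$.*

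*(c) In the CP format, $\Lambda$ is finite for almost every core of any given size.*

The proofs are in Appendix B. The main obstacle is that weight decay controls only the average squared norm of the rows, so a few large rows could memorize samples. We delete those rows. Deleting a row of norm above $B$ saves at least $B^2/d$ in cost. It spoils only an $O(1/d)$ fraction of the samples, each by at most $\|\mathcal A\|_\infty$, however large the row was. For a large constant $B$ this trade is favorable, and the remaining bounded factorization can be controlled with few samples.

## 4 Dependence on the Rank

Theorem 1 is polynomial in the rank. For prediction in the CP format we obtain the sharp dependence, with arbitrary labels and without incoherence. For $r\ge1$, let
$$\mathsf W_r=\{\mathcal W:\rho(\mathcal W)\le Kr^{1-1/K}\}.$$
By (4) and Hölder's inequality, $\mathsf W_r$ contains every sum of at most $r$ rank-one tensors $\mathcal T_a$ with $\sum_a\|\mathcal T_a\|_2^2\le1$. It also contains tensors of every rank.

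Let $(\omega^j,y^j)$ be i.i.d. with $\omega^j$ uniform. Let $\ell(w,y)\in[0,1]$ be $1$-Lipschitz in $w$. Write $\mathrm{err}(\mathcal W)=\mathbb E\,\ell(\mathcal W(\omega),y)$, and write $\widehat{\mathrm{err}}$ for its sample version.

**Theorem 3.** *In the CP format, for all $r\ge1$ and $m\le d^K$,*
$$\mathbb E\sup_{\mathcal W\in\mathsf W_r}\big|\widehat{\mathrm{err}}(\mathcal W)-\mathrm{err}(\mathcal W)\big|\le C(\log d)^C\sqrt{rd/m}.\tag{6}$$
*Conversely, let $r\le d^{K-1}$ and $m\ge rd$. There is a loss of this kind for which every learner, on some label distribution, has expected error at least $\inf_{\mathsf W_r}\mathrm{err}+c\sqrt{rd/m}$.*

In particular, if $\mathcal A\in\mathsf W_r$, the solutions of (3) satisfy $\mathsf P\min(1,|\hat{\mathcal W}-\mathcal A|)=\tilde O(\sqrt{rd/m})$ in expectation. This matches the $\Theta(rd)$ parameters of a rank-$r$ model, and it allows $r>d$. The proof is in Appendix C.

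## 5 Comparison with Alternative Regularizers

Let $\rho_q(\mathcal W)$ be the infimum of $\sum_{k,a}\|\mathbf u_{k,a}\|_2^q$ over the CP factorizations of $\mathcal W$. Then $\rho_2$ is weight decay, and $\rho_K$ is proportional to the trace norm [1, Theorem 2]. The following elementary observation shows that 2 is the largest exponent with nearly linear sample complexity.

**Proposition 4.** *Let $2<q\le K$, and let $\mathcal A$ be any tensor. Let $\hat{\mathcal W}$ minimize $\rho_q$ among the tensors fitting the sample. Then, with probability at least $1-\alpha$,*
$$\|\hat{\mathcal W}\|_{\mathsf F}\le\Big(\frac{m}{\alpha\,d^{q/2}}\Big)^{K/q}\|\mathcal A\|_{\mathsf F}.$$
*The same holds for minimizers of $\mathrm{loss}+\lambda\rho_q$, for any $\lambda>0$ and any nonnegative loss that vanishes on tensors fitting the sample.*

*Proof.* Since $q/K\le1$, the arithmetic-geometric mean and triangle inequalities give $K\|\mathcal W\|_2^{q/K}\le\rho_q(\mathcal W)$. Compare $\hat{\mathcal W}$ with the tensor that equals $\mathcal A$ on the sample and zero elsewhere. Using one rank-one term per entry,
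$$\|\hat{\mathcal W}\|_2^{q/K}\le d^{-q/2}\sum_j|\mathcal A(\omega^j)|^{q/K}.$$
The right side has mean at most $md^{-q/2}\|\mathcal A\|_2^{q/K}$. Apply Markov's inequality. □

Thus the trace norm returns essentially the zero tensor when $m=o(d^{K/2})$. Its advantage is convexity, on which the algorithm of [1] relies.

Yuan and Zhang proved exact recovery from $\tilde O(d^{3/2})$ entries at fixed rank and coherence. They used the trace norm for $K=3$ [6], and a norm with built-in incoherence for general $K$ [7]. Ghadermarzy et al. [9] reached a linear number of entries for approximate recovery by constraining the largest row norms of the factors. When the rank is supplied, nearly linear bounds are known for estimation [10] and for identifiability of generic tensors [11]. Program (3) uses neither a row constraint nor the rank.

The closest work on weight decay itself is [12], which identifies CP weight decay with a quasi-norm of the component weights. Fan et al. [13] prove generalization bounds for such quasi-norms and argue for small exponents. To our knowledge, neither paper gives exact recovery or a matching lower bound.

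Several ingredients of our proofs are borrowed. The tangent space and the mixed Euclidean and supremum norms follow [7]. The sampling estimates use the discrepancy method of [14] and a lemma of [15]. The split into leading terms and a tail in Theorem 3 follows the treatment of matrix quasi-norms in [16]. The row deletion argument, which removes the need for an incoherence constraint, appears to be new.

## 6 Conclusion

Although weight decay is not a norm on tensors, its minimizers complete incoherent low-rank tensors from far fewer entries than the trace norm requires. We have not shown exact recovery with a sample size linear in the rank, nor that $\Lambda$ is finite for every tensor in the CP format. We also make no claim about local search. Noise-tolerant completion well below $d^{K/2}$ entries is conjectured to be computationally hard [17].

## A Sampling Estimates

Put $\delta=d\log d/m$ and assume $\delta\le1$. "With high probability" means with probability at least $1-d^{-12K}$.

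A *box* on a nonempty set $J$ of modes is a set $\{\omega:\omega_k\in S_k\text{ for all }k\in J\}$. Its volume is $v=\prod_{k\in J}|S_k|/d$.

**Lemma 5.** *With high probability, every box of volume $v$ on $j$ modes contains at most a fraction $C(v+v^{1/j}\delta^{1-1/j})$ of the sample.*

*Proof.* For $t\ge6mv$, a box receives at least $t$ samples with probability at most $2^{-t}$. At most $2^K(d+1)^{Ks}$ boxes have a longest side of $s$ elements. By a union bound, every such box has sample fraction at most $C_0\max(v,\delta s/d)$.

Take a box with relative side lengths $\beta_1\le\dots\le\beta_j$ and sample fraction $C_0x$. It lies inside the box formed by its $i$ shortest sides, so
$$x\le\max(\beta_1\cdots\beta_i,\ \delta\beta_i)\qquad\text{for each }i.$$
Let $i\ge1$ be the largest index with $x\le\beta_1\cdots\beta_i$. If $i=j$, then $x\le v$. Otherwise $x\le\delta\beta_l$ for all $l>i$. This gives $x^{j-i+1}\le v\delta^{j-i}$ and $x\le\delta$, hence $x^j\le v\delta^{j-1}$. □

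The case $j=1$ says that
$$\hat{\mathsf P}f\le C\,\mathsf Pf\qquad\text{for every }f\ge0\text{ that depends on a single mode.}\tag{7}$$

**Lemma 6.** *With high probability, for every set $J$ of $j\ge2$ modes and all $\mathbf a_1,\dots,\mathbf a_K\in\mathbb R^d$,*
$$\big|(\hat{\mathsf P}-\mathsf P)(\mathbf a_1\otimes\cdots\otimes\mathbf a_K)\big|\le C\delta^{1/3}\prod_{k\in J}\|\mathbf a_k\|_j\prod_{k\notin J}\|\mathbf a_k\|_\infty .\tag{8}$$

We use the following result [15, Lemma 3.3]. Let $M$ be a symmetric matrix with zero diagonal and absolute row sums at most $D$. Suppose that $|\mathbf 1_S^\top M\mathbf 1_{S'}|\le\alpha\sqrt{|S||S'|}$ for all disjoint $S,S'$, where $\alpha\le D$. Then $M$ has operator norm $O(\alpha(1+\log(D/\alpha)))$.

*Proof.* Start with $J=\{k,l\}$. There are at most $3^{Kd}$ rank-one tensors $\chi$ with factors in $\{0,\pm1\}^d$. For each, let $v$ be the volume of the box given by its supports in modes $k$ and $l$. Bernstein's inequality and a union bound give $|(\hat{\mathsf P}-\mathsf P)\chi|\le C(\sqrt{v\delta}+\delta)$. Using this when $v\ge\delta$, and Lemma 5 when $v<\delta$, we obtain
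$$|(\hat{\mathsf P}-\mathsf P)\chi|\le C\sqrt{v\delta}.\tag{9}$$

Fix sign vectors in the modes outside $J$. The left side of (8) is then $|\mathbf a_k^\top M\mathbf a_l|/d$ for a $d\times d$ matrix $M$. By (7), its absolute row and column sums are at most $C$. By (9), $|\mathbf 1_S^\top M\mathbf 1_{S'}|\le C\sqrt{\delta|S||S'|}$ for all $S,S'$.

Apply the quoted result to $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. It bounds the operator norm of $M$ by $C\sqrt\delta\log(2/\delta)\le C\delta^{1/3}$. Convexity extends this from sign vectors to the unit cube, which proves (8) for pairs.

For general $J$, the reciprocal exponents in (8) are the average of those for the pairs inside $J$. The multilinear Riesz–Thorin theorem [18, Theorem 4.4.1] finishes the proof. Passing to complex scalars costs at most $2^K$. □

From now on, $N$ denotes a quantity at most $(2\nu)^C$, which may change between occurrences. Fix orthonormal bases of the $V_k$. Their tensor products form an orthonormal basis $\mathsf Z$ of $\mathsf C$, with $|\mathsf Z|\le\nu^K$ and $\|\mathcal Z\|_\infty\le\nu^{K/2}$ for $\mathcal Z\in\mathsf Z$. Let $\mathsf T_k$ be obtained from $\mathsf C$ by replacing $V_k$ with $\mathbb R^d$, and put $\mathsf T=\sum_k\mathsf T_k$.

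**Lemma 7.** *If $\delta\le(2\nu)^{-C}$, then with high probability all $\mathcal H\in\mathsf T$ and $\mathcal Z\in\mathsf Z$ satisfy*
$$\|\mathcal H\|_1\le2\hat{\mathsf P}|\mathcal H|,\qquad |(\hat{\mathsf P}-\mathsf P)(\mathcal Z\mathcal H)|\le N\sqrt\delta\,\|\mathcal H\|_1 .$$

*Proof.* An *atom* is a tensor product of $d\mathbf e_i$ in one mode $k$ with basis vectors of the $V_l$ in the other modes. There are at most $Kd^K$ atoms $\mathcal G$. Each has $\|\mathcal G\|_2^2=d$ and $\|\mathcal G\|_\infty\le d\nu^{K/2}$.

The mode-$k$ atoms form an orthogonal basis of $\mathsf T_k$. The projection $Q_k\mathcal H$ onto $\mathsf T_k$ therefore has coefficients $\langle\mathcal H,\mathcal G\rangle/d$, whose absolute values sum to at most $N\|\mathcal H\|_1$. The projection $Q$ onto $\mathsf C\subseteq\mathsf T_1$ satisfies $\|Q\mathcal H\|_1\le N\|\mathcal H\|_1$. On $\mathsf T$ we have
$$\mathcal H=\sum_kQ_k\mathcal H-(K-1)Q\mathcal H .$$
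So the unit $L^1$ ball of $\mathsf T$ lies in $N'$ times the absolutely convex hull of the atoms, for some $N'\le(2\nu)^C$.

Let $\phi_\omega(h)$ be either $|h|$ or $\nu^{-K/2}\mathcal Z(\omega)h$. Both are $1$-Lipschitz and vanish at zero. Let $Y$ be the supremum of $|(\hat{\mathsf P}-\mathsf P)\phi(\mathcal H)|$ over that ball. Symmetrization and contraction [19, Lemma 6.3 and Theorem 4.12] give, with independent signs $\epsilon_j$,
$$\mathbb Ee^{sY/(4N')}\le\mathbb E\exp\Big(s\max_{\mathcal G}\Big|\frac1m\sum_j\epsilon_j\mathcal G(\omega^j)\Big|\Big)\le2Kd^Ke^{s^2d/m}.$$
The last step uses $\cosh x\le1+x^2$ for $|x|\le1$, and needs $sd\nu^{K/2}\le m$. Our assumption permits $s=\log d/\sqrt\delta$.

Markov's inequality and a union bound over the at most $d^K+1$ choices of $\phi$ give $Y\le CN'\sqrt\delta\le\frac12$. Both claims follow. □

## B Proofs Deferred from Section 3

We first write any factorization as an average of rank-one tensors.

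**Lemma 8.** *For any bond ranges, there are random linear functionals $\Psi_1,\dots,\Psi_n$ such that, for all $\theta$ and all arrays $x$,*
$$\mathcal W_\theta(\omega)=\mathbb E\prod_{k\le K}\Psi_k(\theta_k(\omega_k))\prod_{v>K}\Psi_v(\theta_v),\qquad\big(\mathbb E|\Psi_v(x)|^n\big)^{1/n}\le C|x|.$$

*Proof.* For a bond with $s$ nodes, give $s-1$ of them independent random sign vectors indexed by the bond. Give the last node their entrywise product. If we pick one coordinate of each vector, the expected product is one when all the indices agree and zero otherwise.

Let $\Psi_v$ contract an array against the vectors given to $v$. The identity follows. Moreover, $\Psi_v(x)$ is a polynomial of bounded degree in independent signs, with second moment $|x|^2$. A polynomial of degree $D$ in independent signs has $L^n$ norm at most $(n-1)^{D/2}$ times its $L^2$ norm [20, Theorem 9.21]. □

By Hölder's inequality,
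$$|\mathcal W_\theta(\omega)|\le C\prod_{k\le K}|\theta_k(\omega_k)|\prod_{v>K}|\theta_v|.\tag{10}$$
In particular, $\mathcal W_\theta$ stays bounded along a minimizing sequence, so (3) has a solution.

The next lemma is the main step.

**Lemma 9.** *Let $\mathcal A$ be $\nu$-incoherent with $\|\mathcal A\|_2=1$. Suppose that $\tau\ge0$ and $L\ge1$ satisfy*
$$\rho(\mathcal A+\mathcal E)\ge\rho(\mathcal A)-\tau-L\|\mathcal E\|_2\qquad\text{for all }\mathcal E\in\mathsf C,\tag{11}$$
*and let $m\ge(2\nu L)^Cd\log d$. Then, with probability at least $1-d^{-10}$, every $\theta$ with $\|\theta\|^2\le\rho(\mathcal A)+1$ satisfies*
$$\|\mathcal W_\theta-\mathcal A\|_2^2\le N_1\Big(\|\theta\|^2-\rho(\mathcal A)+\tau+2N_0L\,\hat{\mathsf P}|\mathcal W_\theta-\mathcal A|\Big),\tag{12}$$
*where $N_0,N_1\le(2\nu)^C$.*

*Proof.* Assume the events of Lemmas 5–7, and put $e=\hat{\mathsf P}|\mathcal W_\theta-\mathcal A|$. Expanding in the basis $\mathsf Z$ and using (4),
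$$\rho(\mathcal E)\le n\nu^K\|\mathcal E\|_2^{2/n}\qquad\text{for all }\mathcal E\in\mathsf C.\tag{13}$$
Hence $\|\theta\|^2\le N$. Let $B\ge1$ be a threshold, to be chosen later. No occurrence of $N$ depends on $B$ or $L$.

*Step 1: delete the large rows.* Obtain $\tilde\theta$ by setting every row of norm above $B$ to zero. Let $S=\|\theta\|^2-\|\tilde\theta\|^2$ be the cost saved. At most $dS/B^2$ rows are deleted, so by (7) they meet at most a fraction $CS/B^2$ of the sample. On those samples $\mathcal W_{\tilde\theta}=0$, and on the others $\mathcal W_{\tilde\theta}=\mathcal W_\theta$. Since $\|\mathcal A\|_\infty\le N$, the tensor $\Delta=\mathcal W_{\tilde\theta}-\mathcal A$ satisfies
$$\hat{\mathsf P}|\Delta|\le e+NS/B^2.\tag{14}$$

*Step 2: project.* Each coordinate of $\tilde\theta_k$ is a vector in $\mathbb R^d$. Write $\tilde\theta_k=\pi_k+\xi_k$, with the coordinates of $\pi_k$ in $V_k$ and those of $\xi_k$ in $V_k^\perp$. Let $\pi$ be the factorization with nodes $\pi_1,\dots,\pi_K$ and the other nodes unchanged. Put
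$$X=\sum_k\mathsf P|\xi_k|^2,\qquad\mathcal E=\mathcal W_\pi-\mathcal A\in\mathsf C.$$
Then
$$\|\theta\|^2=S+X+\|\pi\|^2\ge S+X+\rho(\mathcal A+\mathcal E).\tag{15}$$
Incoherence gives $|\pi_k(i)|\le N$ for every $i$, and therefore $|\xi_k(i)|\le NB$.

For $J\subseteq[K]$, let $\mathcal W_J$ be the tensor (1) with $\xi_k$ in the modes $k\in J$ and $\pi_k$ in the other modes. By multilinearity,
$$\Delta=\mathcal H+\mathcal R,\qquad\mathcal H=\mathcal E+\sum_k\mathcal W_{\{k\}}\in\mathsf T,\qquad\mathcal R=\sum_{|J|\ge2}\mathcal W_J .$$

*Step 3: bound the higher-order terms.* Let $|J|=j\ge2$. Lemma 8 gives $\mathcal W_J=\mathbb E[g\,\mathbf a_1\otimes\cdots\otimes\mathbf a_K]$, where $g=\prod_{v>K}\Psi_v(\theta_v)$. Here $\mathbf a_k=\Psi_k(\xi_k)$ for $k\in J$, and $\mathbf a_k=\Psi_k(\pi_k)\in V_k$ for $k\notin J$. Since $2\le j\le n$, Minkowski's inequality gives
$$\begin{aligned}
(\mathbb E\|\mathbf a_k\|_j^n)^{1/n}&\le C(\mathsf P|\xi_k|^j)^{1/j}\le C\big((NB)^{j-2}X\big)^{1/j}&&(k\in J),\\
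(\mathbb E\|\mathbf a_k\|_\infty^n)^{1/n}&\le\sqrt\nu\,(\mathbb E\|\mathbf a_k\|_2^n)^{1/n}\le N&&(k\notin J).
\end{aligned}$$
Hölder's inequality over the $n$ nodes now yields
$$\mathbb E\Big[|g|\prod_{k\in J}\|\mathbf a_k\|_j\prod_{k\notin J}\|\mathbf a_k\|_\infty\Big]\le NB^{K-2}X.$$
It follows that, for all $\mathcal Z\in\mathsf Z$,
$$\hat{\mathsf P}|\mathcal R|\le NB^{K-2}X,\qquad|(\hat{\mathsf P}-\mathsf P)(\mathcal Z\mathcal R)|\le N\delta^{1/3}B^{K-2}X.\tag{16}$$
The first bound uses Hölder's inequality and (7). The second uses Lemma 6, after the bounded factors of $\mathcal Z$ are absorbed into the $\mathbf a_k$.

*Step 4: bound the error in the core.* Every $\mathcal W_J$ with $J\ne\emptyset$ is orthogonal to $\mathsf C$. Thus, for $\mathcal Z\in\mathsf Z$,
$$\begin{aligned}
|\langle\mathcal Z,\mathcal E\rangle|&=|\mathsf P(\mathcal Z\Delta)|\\
&\le|\hat{\mathsf P}(\mathcal Z\Delta)|+|(\hat{\mathsf P}-\mathsf P)(\mathcal Z\mathcal H)|+|(\hat{\mathsf P}-\mathsf P)(\mathcal Z\mathcal R)|\\
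&\le N\hat{\mathsf P}|\Delta|+N\sqrt\delta\,\hat{\mathsf P}|\mathcal H|+N\delta^{1/3}B^{K-2}X&&\text{(Lemma 7 and (16))}\\
&\le N\hat{\mathsf P}|\Delta|+N\delta^{1/3}B^{K-2}X&&(\mathcal H=\Delta-\mathcal R\text{ and (16)}).
\end{aligned}$$
Summing over $\mathsf Z$ and using (14), we find $N_0\in[1,(2\nu)^C]$ such that
$$\|\mathcal E\|_2\le N_0\big(e+S/B^2+\delta^{1/3}B^{K-2}X\big).$$
Choose $B^2=2N_0L$. The assumption on $m$ ensures $\delta^{1/3}\le B^{-K}$, so
$$L\|\mathcal E\|_2\le N_0Le+(S+X)/2.\tag{17}$$

*Step 5: compare costs.* Let $\Gamma$ be the expression in parentheses in (12). Combining (11), (15) and (17),
$$\Gamma\ge(S+X)/2+N_0Le\ge\|\mathcal E\|_2 .$$
By (10), $\|\mathcal E\|_2\le N$, so $\|\mathcal E\|_2^2\le N\Gamma$. Replacing $\theta_k$ by $\pi_k$ one mode at a time and using (10) again,
$$\|\mathcal W_\theta-\mathcal W_\pi\|_2^2\le N(S+X)\le N\Gamma .$$
The triangle inequality gives (12). □

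*Proof of Theorem 1.* Scale so that $\|\mathcal A\|_2=1$. Along a minimizing sequence of (3), we have $e=0$ and $\limsup\|\theta\|^2\le\rho(\mathcal A)$. Lemma 9 therefore gives $\|\hat{\mathcal W}-\mathcal A\|_2^2\le N_1\tau$ for every solution.

For (ii), take $\tau=0$ and $L=\Lambda(\mathcal A)$.

For (i), take $\tau=\varepsilon^2/N_1$ and $L=(n\nu^K)^{n/2}\tau^{1-n/2}$. By (4) and (13),
$$\rho(\mathcal A)-\rho(\mathcal A+\mathcal E)\le n\nu^K\|\mathcal E\|_2^{2/n}\le\tau+L\|\mathcal E\|_2 ,$$
so (11) holds. □

*Proof of Proposition 2(a).* Here $O(\cdot)$ hides factors $(2\nu\kappa)^C$. Let $\|\mathcal A\|_2=1$, $\mathcal E\in\mathsf C$ and $\epsilon=\|\mathcal E\|_2$. Since $\rho\ge0$ and $\rho(\mathcal A)=O(1)$, we may assume that $\epsilon$ is below a sufficiently high power of $1/(2\nu\kappa)$.

Let $\theta$ factorize $\mathcal A+\mathcal E$ at cost at most $\rho(\mathcal A)$; if there is no such $\theta$, then (5) is immediate. We may project its first $K$ nodes onto the $V_k$. It suffices to turn $\theta$ into a factorization of $\mathcal A$ at extra cost $O(\epsilon)$.

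Root the tree. The subtree at a non-root node $v$ defines a linear map $U_v$, from the space of the bond above $v$ to the tensors on the modes of that subtree. Let $\mathsf S_v$ be the column space of the corresponding unfolding of $\mathcal A$. We process the nodes from the leaves upward, without raising the cost, and maintain two properties:

- $\|\mathcal W_\theta-\mathcal A\|_2=O(\epsilon)$;
- each processed $U_v$ has range $\mathsf S_v$ and a right inverse of norm $O(1)$.

At node $v$, let $\Phi$ be the tensor product of the maps of its children, together with the identity on $V_v$ if $v\le K$. Then $U_v=\Phi\theta_v$, and the range of $\Phi$ contains $\mathsf S_v$. Both $\Phi$ and its pseudoinverse $\Phi^+$ have norm $O(1)$.

Let $\Pi$ be the orthogonal projector onto $\Phi^{-1}(\mathsf S_v)$, and replace $\theta_v$ by $\Pi\theta_v$. The cost does not increase. Since $\Pi$ fixes $\ker\Phi$, we have $\Phi\Pi=(\Phi\Pi\Phi^+)\Phi$. So the replacement applies $\Phi\Pi\Phi^+$ to $\mathcal W_\theta$ on the modes of the subtree. This map has norm $O(1)$ and fixes $\mathcal A$, so the error remains $O(\epsilon)$.

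The corresponding unfolding of $\mathcal W_\theta$ now has its columns in $\mathsf S_v$. It maps onto $\mathsf S_v$ with least nonzero singular value at least $1/\kappa-O(\epsilon)\ge1/(2\kappa)$. It also equals $U_v$ times a map of norm $O(1)$. This proves the second property.

At the root, both $\mathcal W_\theta$ and $\mathcal A$ lie in the range of $\Phi$. Adding $\Phi^+(\mathcal A-\mathcal W_\theta)$ to the root array gives a factorization of $\mathcal A$ at extra cost $O(\epsilon)$. □

*Proof of Proposition 2(b).* Put $p=2/K$ and $\eta=(2r\kappa)^{-C_1}$. Now $O(\cdot)$ hides factors $(2r\kappa)^C$, with $C$ independent of $C_1$. Rescaling $\mathcal A$ to unit norm changes the constant in (5) only by such a factor.

Work in the bases $\{\mathbf x_{k,b}\}_b$. The coordinates of $\mathcal E\in\mathsf C$ are at most $\epsilon=2^K\|\mathcal E\|_2$ in absolute value, and we may assume $\epsilon\le\eta$. Let $\rho_*=K\sum_b\sigma_b^p\ge\rho(\mathcal A)$. Consider a factorization of $\mathcal A+\mathcal E$ of cost at most $\rho_*$, with factors $\mathbf u_{k,a}=\sum_b\alpha^k_{ab}\mathbf x_{k,b}$. We show that its cost is at least $\rho_*-O(\epsilon)$.

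*Matching the components.* Put
$$t_{ab}=\prod_k\alpha^k_{ab},\qquad s_{ab}=\frac1K\sum_k(\alpha_{ab}^k)^2\ge|t_{ab}|^p,\qquad s_b=\sum_as_{ab}.$$
The diagonal coordinates give
$$\sigma_b-\epsilon\le\sum_a|t_{ab}|\le\big(\max_as_{ab}\big)^{K/2-1}s_b\le s_b^{K/2}.\tag{18}$$
The cost bound gives $\sum_bs_b\le\sum_b\sigma_b^p+O(\eta)$. Hence $s_b=\sigma_b^p+O(\eta)$ for each $b$, and (18) then gives $\max_as_{ab}\ge\sigma_b^p-O(\eta)$.

So each $b$ has an index $a(b)$ with $\sum_{a\ne a(b)}s_{ab}=O(\eta)$. Consequently $t_{a(b),b}=\sigma_b+O(\eta)$, and $1/|\alpha^k_{a(b),b}|=O(1)$ for every $k$.

Suppose $a(b)=a(b')$ with $b\ne b'$. That component contributes at least $(2r\kappa)^{-C}$ in absolute value to the coordinate $(b',b,\dots,b)$. All other components together contribute $O(\eta)$. For large $C_1$, this contradicts the bound $\epsilon$ on that coordinate. We may therefore relabel so that $a(b)=b$.

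*Comparing costs.* Define
$$\zeta=\max_k\ \max_{a,b\le r,\ a\ne b}|\alpha^k_{ab}|=O(\sqrt\eta),\qquad Y=\sum_{k,b}\sum_{a>r}(\alpha^k_{ab})^2=O(\eta),$$
with $\zeta=0$ if $r=1$. The components $a>r$ contribute at most $Y^{K/2}\le Y^{3/2}$ to any coordinate.

Consider the coordinate with $b'\ne b$ in mode $k$ and $b$ elsewhere. Component $b$ contributes $\alpha^k_{bb'}\prod_{l\ne k}\alpha^l_{bb}$. The other components $a\le r$ contribute $O(\zeta^2)$, because $K\ge3$. Thus $\zeta=O(\epsilon+\zeta^2+Y^{3/2})$, and so $\zeta=O(\epsilon+Y^{3/2})$.

The diagonal coordinates now give $t_{bb}\ge\sigma_b-O(\epsilon+Y^{3/2})$. The cost is therefore at least
$$K\sum_b|t_{bb}|^p-O(\zeta)+Y/2\ \ge\ \rho_*-O(\epsilon)-O(Y^{3/2})+Y/2 .$$
Since $Y=O(\eta)$, the last two terms have a nonnegative sum when $C_1$ is large. □

*Proof of Proposition 2(c).* On $\mathsf C$, $\rho$ is the infimum of $K\sum_a\sigma_a^{2/K}$ over nonnegative combinations $\sum_a\sigma_a\mathcal T_a$ of unit rank-one tensors in $\mathsf C$. For fixed $\mathcal T_a$ this objective is concave, so it is minimized at a vertex of the feasible polyhedron. Hence $\dim\mathsf C$ terms suffice, and $\rho$ is semialgebraic on $\mathsf C$.

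A semialgebraic function is continuously differentiable outside a closed null set. At any other point, (5) holds for small $\mathcal E$ with a finite $L$. Since $\rho\ge0$, enlarging $L$ covers all $\mathcal E$. □

## C Proofs Deferred from Section 4

*Proof of Theorem 3, upper bound.* Call a nonzero rank-one tensor *flat* if its factors lie in $\{0,\pm1\}^d$. Its volume is the fraction of its entries that are nonzero.

*Step 1: expand into flat tensors.* The binary digits of a vector $\mathbf u$ give $\mathbf u=\sum_{l\in\mathbb Z}2^l\chi_l$ with $\chi_l\in\{0,\pm1\}^d$. We have $2^l\|\chi_l\|_2\le\min(2^l,\|\mathbf u\|_2)$, and $\chi_l=0$ when $2^l>\sqrt d\|\mathbf u\|_2$. Therefore
$$\sum_l(2^l\|\chi_l\|_2)^{2/K}\le C\log d\,\|\mathbf u\|_2^{2/K}.$$
Apply this to each factor of a nearly optimal factorization. Every $\mathcal W\in\mathsf W_r$ becomes an absolutely convergent sum $\sum_ah_a\chi_a$, with $h_a>0$ and $\chi_a$ flat of volume $v_a$, such that
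$$w_a:=(h_a^2v_a)^{1/K}\quad\text{satisfies}\quad\sum_aw_a\le R^{1-1/K},\qquad R:=\lceil C(\log d)^Cr\rceil .$$
We will bound the left side of (6) by $C\sqrt{R\delta}$. We may assume $R\delta\le1$, and then $R\le d^{K-1}$.

Sort the $w_a$ in decreasing order. Then $w_a\le R^{-1/K}$ for $a>R$, so
$$\sum_{a>R}w_a^{K/2}\le\sqrt R,\qquad\delta^{1-1/K}\sum_aw_a\le\sqrt{R\delta}.\tag{19}$$

By symmetrization, it suffices to bound
$$\mathbb E\sup_{\mathcal W\in\mathsf W_r}\Big|\frac1m\sum_j\epsilon_j\,\ell(\mathcal W(\omega^j),y^j)\Big| .$$
Condition on a sample satisfying Lemma 5; the failure probability is negligible because $m\le d^K$. Split the terms of $\mathcal W$ into three groups:

- the *head*, with $a\le R$;
- the *spikes*, with $a>R$, $v_a\le\delta$ and $h_a>1$;
- the remaining *light* terms.

*Step 2: spikes.* A spike has $v_a^{1/K}\le w_a$. By Lemma 5 and (19), the spikes together meet at most a fraction $C\sqrt{R\delta}$ of the sample. The loss is bounded, so removing them changes the supremum by at most this amount.

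*Step 3: light terms.* Define $\psi(v)=\sqrt{v\delta}$ for $v>\delta$, and $\psi(v)=v^{1/K}\delta^{1-1/K}$ for $v\le\delta$. For a light term, $h_a\psi(v_a)$ is at most $w_a^{K/2}\sqrt\delta$ in the first case and at most $w_a\delta^{1-1/K}$ in the second. By (19), the light part lies in the set
$$\mathsf L=\Big\{\sum_ah_a\chi_a:\ \sum_a|h_a|\psi(v_a)\le2\sqrt{R\delta}\Big\}.$$

For a flat $\chi$ of volume $v$, consider $\frac1m\sum_j\epsilon_j\chi(\omega^j)/\psi(v)$. If $v\le\delta$, Lemma 5 bounds its absolute value by $C$. If $v>\delta$, Lemma 5 makes it subgaussian with variance proxy $C/(m\delta)\le C/d$. There are at most $3^{Kd}$ flat tensors, so the expected maximum is at most $C$. Hence $\mathsf L$ has Rademacher complexity at most $C\sqrt{R\delta}$.

*Step 4: the head.* Each $h_a$ is at most $(Rd)^{K/2}\le d^{K^2}$. Round these coefficients to multiples of $d^{-2K}$. This changes each entry by at most $1/m$ and leaves at most $e^{CRd}$ possible heads.

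For a fixed head, contraction bounds the expected supremum over $\mathsf L$ by $m^{-1/2}+C\sqrt{R\delta}$. Changing one sign $\epsilon_j$ changes this supremum by at most $2/m$. By the bounded differences inequality, maximizing over all heads adds at most $C\sqrt{Rd/m}$. This proves (6). □

*Proof of Theorem 3, lower bound.* Let $s=\lfloor r^{1/(K-1)}\rfloor$. Partition each of the modes $2,\dots,K$ into $s$ nearly equal parts. This gives $s^{K-1}\le r$ boxes, whose volumes sum to one. Fixing the first index as well gives $ds^{K-1}$ cells, each of probability $\Theta(1/(rd))$.

A sign tensor that is constant on every cell is a sum of one rank-one term per box, and the squared norms of these terms sum to one. It therefore belongs to $\mathsf W_r$.

Choose such a sign tensor uniformly at random. Draw labels $y\in\{\pm1\}$ with mean $\gamma$ times the sign of the cell, where $\gamma=c\sqrt{rd/m}$. Use the loss $\ell(w,y)=|\bar w-y|/2$, where $\bar w$ is $w$ clipped to $[-1,1]$.

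Flipping the sign of one cell changes the law of the sample by Kullback–Leibler divergence at most $Cm\gamma^2/(rd)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. At any position in that cell, the excess losses of a prediction under the two signs sum to $\gamma$. Every learner therefore has average excess error at least $\gamma/4$. □
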